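\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}

\title{A Short Proof of the Optimal Sauer Lemma\\ Over $k$-ary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sauer--Shelah--Perles Lemma limits how many vectors a binary class of given VC dimension can contain. Hanneke, Meng, Moran, and Shaeiri recently found its sharp analogue for $k$-ary classes, in terms of the list Daniely--Shalev-Shwartz (DS) dimension. Their proof constructs a basis of polynomials on the class, using interpolation, an induction on the number of coordinates, and a peeling of the class within each inductive step.

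We give a shorter proof of the same inequality, for all values of the parameters. We read the members of the class as exponent vectors. Given a nonzero polynomial with these exponents, we assign values to its variables one at a time while keeping it nonzero. By Descartes' rule of signs, this can be done so that the resulting point lies in the extremal class. Comparing dimensions then gives the inequality.

The argument also recovers Pabbaraju's density bound, on which the optimal sample complexity of multiclass and list learning rests.
\end{abstract}

\section{Introduction}

The Sauer--Shelah--Perles Lemma turns a local restriction on a class of vectors into a bound on its size, and much of learning theory depends on it. Its sharp form for multiclass and list prediction was found only recently, by Hanneke, Meng, Moran, and Shaeiri~\cite{HMMS26}. The purpose of this note is to prove their theorem by a simpler argument.

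\paragraph{Binary Alphabets.}
Suppose that no projection of $\cH\subseteq\{0,1\}^n$ onto more than $d$ coordinates is a full Boolean cube. The classical lemma~\cite{VC71,Sau72,She72} then gives
\[
|\cH|\le\sum_{i=0}^d\binom ni .
\]
Its linear-algebraic proofs are of two kinds. One kind shows that monomials of degree at most $d$ span the functions on $\cH$, as in Smolensky~\cite{Smo97}. The other starts from a linear dependence among the members of $\cH$ and extracts a shattered set from it, as in Frankl and Pach~\cite{FP83}; see also Chang and Fang~\cite{CF25}. The proof in~\cite{HMMS26} extends the first kind. Ours is a relative of the second.

\subsection*{Beyond Binary Alphabets}

For the alphabet $[k]=\{0,1,\ldots,k-1\}$, earlier bounds were mostly stated in terms of the Natarajan dimension and its list version~\cite{Nat89,HL95,CP23}, and are not sharp in general. The theorem of~\cite{HMMS26} uses the $\ell$-DS dimension, which characterizes PAC learning with lists of $\ell$ labels~\cite{DS14,BCDMY22,CP23}. In this dimension, cubes are replaced by \emph{pseudo-cubes}, defined in the next section.

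The proof in~\cite{HMMS26} treats $\cH$ as a set of points and shows that a certain family of monomials spans all functions on it. The argument is an induction on $n$, with Lagrange interpolation as its base case. Each inductive step removes the members of $\cH$ one by one, builds a polynomial for each from the induction hypothesis, and checks that these polynomials have admissible degrees and form a triangular system. Pabbaraju~\cite{Pab26} used this spanning statement to settle the sample complexity of multiclass and list learning. For $\ell=1$, Li~\cite{Li26} proved a version of it over $\mathbb F_2$, using weightings that sum to zero along every line and the observation that their supports are pseudo-cubes. We know of no other proof for general $\ell$.

We exchange the roles of points and monomials: the class supplies the monomials, and the extremal example supplies the points. The next two examples introduce these ingredients.

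\medskip
\noindent\textbf{Example 1.}
The extremal class of~\cite{HMMS26}, with every label increased by one, is
\[
\cE=\bigl\{p\in\{1,\ldots,k\}^n:\ p_i>\ell\text{ for at most $d$ indices $i$}\bigr\}.
\]
Sorting its points by the number of entries above $\ell$ gives
\begin{equation}\label{eq:size}
|\cE|=\sum_{i=0}^d\binom ni(k-\ell)^i\ell^{\,n-i}.
\end{equation}

\medskip
\noindent\textbf{Example 2.}
Let $n=2$, $k=3$, and $\ell=d=1$, so that $\cE$ consists of the five grid points with $x=1$ or $y=1$. The polynomial
\[
1-x+xy-x^2y+x^2y^2-y^2
\]
becomes zero upon setting $x=1$, and also upon setting $y=1$. For this to happen, each term must cancel against another in each of the two directions. Accordingly, the exponent vectors $(0,0),(1,0),(1,1),(2,1),(2,2),(0,2)$ form a cycle, which is a pseudo-cube.

\smallskip

The second example shows the mechanism of the proof. When the exponents do \emph{not} form a pseudo-cube, some variable can be given a small value without making the polynomial zero. Repeating this leads to a point of $\cE$.

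\section{The Inequality}

Throughout, $1\le\ell\le k$, classes are nonempty, and $0^0=1$.\footnote{If $\ell>k$, the dimension is $0$ and the inequality reads $|\cH|\le\ell^n$, which is trivial.} For $\cH\subseteq[k]^n$ and $S\subseteq\{1,\ldots,n\}$, let $\cH|_S\subseteq[k]^S$ be the projection of $\cH$ onto $S$.

\paragraph{Pseudo-cubes and the DS dimension.}
Let $B\subseteq[k]^S$, $v\in B$, and $i\in S$. The \emph{line} of $B$ through $v$ in direction $i$ consists of the vectors of $B$ that agree with $v$ outside coordinate $i$, including $v$ itself. A nonempty $B$ is an \emph{$m$-pseudo-cube} if each of its lines has at least $m$ elements. The set $S$ is \emph{$\ell$-DS-shattered} by $\cH$ if $\cH|_S$ contains an $(\ell+1)$-pseudo-cube; in particular, the empty set is shattered. The largest size of such a set is the \emph{$\ell$-DS dimension} of $\cH$.

\begin{mdframed}
\begin{theorem}[Hanneke, Meng, Moran, and Shaeiri~\cite{HMMS26}]\label{thm:main}
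Every class $\cH\subseteq[k]^n$ of $\ell$-DS dimension $d$ satisfies
\[
|\cH|\le\sum_{i=0}^d\binom ni(k-\ell)^i\ell^{\,n-i}.
\]
\end{theorem}
\end{mdframed}

As noted in~\cite{HMMS26}, Example~1 shows that the bound cannot be improved. To see that $\cE$ has dimension at most $d$, take an $(\ell+1)$-pseudo-cube in $\cE|_S$ and a vector in it with the most entries above $\ell$. Any other entry could be raised above $\ell$ by moving along a line. Hence all its entries exceed $\ell$, and $|S|\le d$.

\paragraph{Organization of the remainder of the paper.}
Section~\ref{sec:proof} contains the entire proof. Section~\ref{sec:discussion} compares it with the original and records a refinement. Section~\ref{sec:learning} derives the density bound used in learning theory.

\subsection{Proof}\label{sec:proof}

We need one classical fact. A \emph{term} of a polynomial is a monomial with a nonzero coefficient.

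\begin{lemma}[Descartes' rule of signs, weak form]\label{lem:descartes}
A real polynomial in one variable with exactly $m\ge1$ terms has fewer than $m$ distinct positive roots.
\end{lemma}

\begin{proof}
This is clear for $m=1$. For $m>1$, divide by the lowest power of the variable that occurs. The derivative then has $m-1$ terms, so by induction it has at most $m-2$ positive roots. Now apply Rolle's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V$ be the space of real polynomials
\[
P(x_1,\ldots,x_n)=\sum_{h\in\cH}c_h\,x_1^{h(1)}\cdots x_n^{h(n)},
\]
so that $\dim V=|\cH|$. We show that
\begin{equation}\label{eq:hit}
\text{for every nonzero $P\in V$ there is a point $p\in\cE$ with $P(p)\ne0$.}
\end{equation}
Evaluation is then an injective linear map $V\to\mathbb R^{\cE}$. Hence $|\cH|\le|\cE|$, which by~\eqref{eq:size} is the theorem.

\paragraph{Assigning One Variable.}
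We assign values to the variables of $P$ one at a time, keeping the polynomial nonzero. Let $S\neq\emptyset$ index the variables not yet assigned, let $Q\ne0$ be the current polynomial in these variables, and let $B$ be the set of exponent vectors of its terms. Substitution turns the monomial with exponent $h$ into a multiple of the one with exponent $h|_S$, so $B\subseteq\cH|_S$.

Choose a smallest line of $B$, say through $v$ in direction $i$, and let $m$ be its size. Always $m\le k$. If $|S|>d$ then $m\le\ell$, since otherwise $B$ would be an $(\ell+1)$-pseudo-cube and $S$ would be shattered.

The terms of $Q$ on this line add up to
\[
q(x_i)\prod_{j\in S\setminus\{i\}}x_j^{v(j)},
\]
where $q$ has exactly $m$ terms. By Lemma~\ref{lem:descartes}, there is $p_i\in\{1,\ldots,m\}$ with $q(p_i)\ne0$. Set $x_i=p_i$. The new polynomial is nonzero, because its coefficient of $\prod_{j\in S\setminus\{i\}}x_j^{v(j)}$ is $q(p_i)$.

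\paragraph{The Resulting Point.}
After $n$ steps we have a point $p\in\{1,\ldots,k\}^n$ with $P(p)\ne0$. Only the last $d$ steps can assign a value above $\ell$, so $p\in\cE$.
\end{proof}

\subsection{Discussion and Open Problems}\label{sec:discussion}

\paragraph{Relationship to the original proof.}
The idea of comparing $\cH$ with $\cE$ through linear algebra is from~\cite{HMMS26}, and the two proofs concern essentially the same matrix. Indeed, our argument works with any $k$ distinct positive numbers in place of $1,\ldots,k$. With $2^0,\ldots,2^{k-1}$, the monomial of $h$ evaluated at $(2^{e_1},\ldots,2^{e_n})$ equals $\prod_i(2^{h(i)})^{e_i}$. Thus~\eqref{eq:hit} becomes the spanning statement of~\cite{HMMS26}, with each label $a$ encoded as $2^a$.

The saving lies in how the rank is established. The original proof constructs a polynomial for every member of $\cH$, and each construction calls on the induction hypothesis for a projection of the class. Here it suffices to find one point for one polynomial, which takes a single pass through the variables. No interpolation, ordering of $\cH$, or triangular system is needed.

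\paragraph{Origins of the method.}
Fixing variables one at a time is the usual way to show that a polynomial of small individual degrees does not vanish on a grid; see~\cite[Lemma~2.1]{Alo99}. Counting terms in place of degrees is familiar from sparse interpolation; see, e.g.,~\cite{BT88}. For $\ell=1$, the link between cancellation along lines and pseudo-cubes appears in~\cite{Li26}. Our contribution is to combine these, letting the DS dimension choose the order of the variables.

\paragraph{Counting shattered sets.}
The same proof gives
\[
|\cH|\le\sum_{T\text{ is $\ell$-DS-shattered}}(k-\ell)^{|T|}\,\ell^{\,n-|T|},
\]
which for $k=2$ and $\ell=1$ is Pajor's inequality~\cite{Paj85}. It is enough to check that, for the point $p$ we construct, $T=\{i:p_i>\ell\}$ is shattered. If $T\neq\emptyset$, consider the first step that assigns a value above $\ell$. At that step $m>\ell$, so $B$ is an $(\ell+1)$-pseudo-cube, and $T\subseteq S$. Projection onto $T$ is injective on each line of $B$ whose direction is in $T$. Hence $B|_T\subseteq\cH|_T$ is also an $(\ell+1)$-pseudo-cube.

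\paragraph{On a combinatorial proof.}
Our proof is algebraic, so it leaves open the question in~\cite{HMMS26} of finding a purely combinatorial one. A natural first case is $d=n-1$, where the bound is $k^n-(k-\ell)^n$. In \emph{line percolation}, a line of the grid $[k]^n$ becomes fully infected once $r=k-\ell$ of its points are. The process stops short of the whole grid exactly when the initially uninfected set contains an $(\ell+1)$-pseudo-cube. This case therefore says that every percolating set has at least $r^n$ points, which Balister, Bollob\'as, Lee, and Narayanan~\cite{BBLN18} proved by the polynomial method.

\section{Implications for List Learning}\label{sec:learning}

Pabbaraju~\cite{Pab26} showed that a class of $\ell$-DS dimension $d$ can be $\ell$-list PAC learned from $O\bigl((d+\log(1/\delta))/\varepsilon\bigr)$ examples in the realizable setting. The combinatorial core of that result is the following bound, obtained there from the spanning statement of~\cite{HMMS26}. We check that~\eqref{eq:hit} serves equally well. The counting argument is Pabbaraju's, in dual form.

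\begin{theorem}[Pabbaraju~\cite{Pab26}]
If $\cH\subseteq[k]^n$ has $\ell$-DS dimension $d$, then
\[
\sum_{L}\max\{|L|-\ell,0\}\le d\,|\cH|,
\]
where $L$ ranges over the lines of $\cH$ in each of the $n$ directions.
\end{theorem}

\begin{proof}
By~\eqref{eq:hit}, the evaluation matrix has rank $|\cH|$. Hence there is $A\subseteq\cE$ with $|A|=|\cH|$ such that no nonzero member of $V$ vanishes on $A$.

Fix a direction $i$, and let $V_i$ consist of the polynomials in $V$ that become zero under each of the substitutions $x_i=1,\ldots,x_i=\ell$. For polynomials whose exponents lie on one line $L$ in direction $i$, this imposes $\ell$ linear conditions on $|L|$ coefficients. These lines partition $\cH$, so
\[
\sum_{L\text{ in direction }i}\max\{|L|-\ell,0\}\le\dim V_i .
\]
A member of $V_i$ vanishes at every $p\in A$ with $p_i\le\ell$, and is therefore determined by its values at the other points of $A$. Thus $\dim V_i\le|\{p\in A:p_i>\ell\}|$. Summing over $i$ counts each point of $A$ at most $d$ times.
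\end{proof}

\end{document}
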